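\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\mi}{\mathrm{i}}

\begin{document}

\title{\textbf{On rotations of signed functions in sliced Cram\'er metrics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known bounds on the sliced $p$-Cram\'er distance between a function and its rotation depend on the projections of the function's absolute value, and so ignore cancellation. We determine when the absolute value can be removed. For $1<p<\infty$, rotating a function on the unit ball by an angle $\theta$ moves it by at most $(p^*-1)\theta$ times the $L^p$ norm of its Radon transform, where $p^*=\max\{p,p/(p-1)\}$. The constant $p^*-1$, which is Burkholder's martingale constant, is optimal in every dimension. For $p=1$ and $p=\infty$ there is no such Lipschitz bound: the optimal modulus has order $\theta\log(1/\theta)$, and for $p=\infty$ it is asymptotic to $(2/\pi)\theta\log(1/\theta)$. It follows that the effect of a rotation is controlled by that of translations of the same size exactly when $1<p<\infty$.
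\end{abstract}

\section{Introduction}

The sliced $p$-Cram\'er metric $\SC_p$ compares two functions on $\RR^d$ through the cumulative integrals of their one-dimensional projections $\calP_u f$. The family includes the sliced $1$-Wasserstein distance, the energy distance, and the Kolmogorov distance over half-spaces. Its members are defined for functions that change sign, which makes them suitable for noisy or filtered images. Leeb \cite{leeb} proved that a deformation with displacement $\varepsilon$ moves $f$ by at most $2^{(p-1)/p}\,\varepsilon\,\|f\|_{M^p}$ in this metric. Here $\|f\|_{M^p}$ is the \emph{mean mixed norm}, the $L^p$ norm of the projections of $|f|$.

This paper asks whether the absolute value is needed.

\subsection{Cancellation and rotations}

The projections of an oscillating function can be far smaller than those of its absolute value. Write $\|f\|_{R^p}$ for the $L^p$ norm of the projections of $f$ itself. For general deformations, $\|f\|_{M^p}$ cannot be replaced by $\|f\|_{R^p}$, because a deformation can push the positive and negative parts of $f$ in opposite directions (Remark \ref{rmk:general}).

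Three special classes are treated in \cite[Section 3.2]{leeb}: translations, dilations and rotations. The first two act on each projection separately, so one-dimensional estimates apply to $\calP_uf$ directly. Rotations are different. In the plane, their effect is governed by the first moment of $f$ along each line, and the integral of $f$ along that line says nothing about this moment. Any bound in terms of $\|f\|_{R^p}$ must come from relations between different projections.

We show that for $f$ supported in the unit ball and $1<p<\infty$, a rotation by the angle $\theta$ satisfies
\begin{align}
\label{eq:intro}
\SC_p(f,f_\theta)\le (p^*-1)\cdot\theta\cdot\|f\|_{R^p},
\end{align}
and that no smaller constant works in any dimension $d\ge2$. We also find the optimal modulus, up to a constant when $p=1$ and asymptotically when $p=\infty$.

Stability under rigid motions was studied for Wasserstein and sliced Wasserstein distances in \cite{rao,shi}, and recently with sharp constants for sliced Wasserstein distances in three dimensions in \cite{mickelin}. Those bounds concern probability densities, where no cancellation occurs. The bounds of \cite{leeb}, and their counterparts for scale-space metrics \cite{leeb2}, allow signed functions but are stated in terms of mixed norms. We know of no earlier estimate of the form \eqref{eq:intro} for $p\ne2$, nor of earlier lower bounds.

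\subsection{Sinograms and martingales}

The relations we use are the moment conditions of the Radon transform \cite{helgason,natterer}. After the substitution $t=\cos\phi$, which goes back to Cormack \cite{cormack}, they say that the spectrum of a sinogram lies in a double cone $|m|\le|n|$. This is an exact form of the ``bowtie'' of sampling theory \cite{rattey}. An infinitesimal rotation then corresponds to the multiplier $m/n$, so the case $p=2$ of \eqref{eq:intro} comes down to Parseval's identity. For other $p$, we observe that $m/n$ agrees on the cone with one of the L\'evy multipliers of Ba\~nuelos and Bogdan \cite{bb}.

For the lower bounds we show that extremal functions on the cone can be transplanted, with almost no loss, into Radon transforms of functions on the ball. When $1<p<\infty$, the extremal functions come from Burkholder's martingales \cite{burkholder} by the method of Bourgain \cite{bourgain} and of Geiss, Montgomery-Smith and Saksman \cite{gms}. The failure at $p=1$ is akin to Ornstein's non-inequality \cite{ornstein}. Our example there is a Riesz-type product, in the spirit of \cite{kw,latala}. The constant $2/\pi$ at $p=\infty$ comes from a problem about logarithmic potentials.

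\subsection{Notation and conventions}

Throughout, $d\ge2$, $\BB$ is the open unit ball of $\RR^d$, and $du$ is the uniform probability measure on $\Sph$. Functions in $L^1(\BB)$ are real and are extended by zero. We write $\TT=\RR/2\pi\ZZ$, and $\|\cdot\|_p$ denotes the $L^p$ norm for the uniform probability measure on $\TT^k$ or $\TT\times\Sph$. For $1<p<\infty$ we put $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. The Chebyshev polynomials are $T_k(\cos\phi)=\cos k\phi$. The letter $C$ stands for a constant that may change between lines.

For a function of $\phi\in\TT$, and possibly of other variables, $\calS$ denotes the antiderivative in $\phi$. It multiplies the $n$-th Fourier coefficient by $1/(\mi n)$ for $n\neq0$, and it annihilates the mean.

\subsection{Outline of the remainder of the paper}

\begin{enumerate}
\item Section \ref{sec:background} gives definitions, states the published results we use, and reduces the upper bounds to a multiplier problem.
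\item Section \ref{sec:main} states the main result, Theorem \ref{thm:main}, and derives a comparison of rotations with translations.
\item Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, respectively.
\item Section \ref{sec:details} proves three auxiliary lemmas, and Section \ref{sec:conclusion} concludes.
\end{enumerate}

\section{Background and preliminary results}
\label{sec:background}

\subsection{Sliced Cram\'er metrics and mixed norms}

For $u\in\Sph$, let $(\calP_uf)(t)$ be the integral of $f$ over the hyperplane $\langle x,u\rangle=t$, and let $(\calV g)(t)=\int_{-\infty}^tg$. For compactly supported integrable functions with $\int f=\int g$, define
\begin{align}
\SC_p(f,g)=\left(\int_{\Sph}\|\calV\calP_u(f-g)\|_{L^p(\RR)}^p\,du\right)^{1/p}.
\end{align}
Also define
\begin{align}
\|f\|_{R^p}=\left(\int_{\Sph}\|\calP_uf\|_{L^p(\RR)}^p\,du\right)^{1/p},
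\qquad \|f\|_{M^p}=\big\||f|\big\|_{R^p}.
\end{align}
When $p=\infty$, the integrals over $u$ are replaced by suprema.

Fix a real antisymmetric matrix $A$ with operator norm $1$, and put $Q_\theta=e^{\theta A}$ and $f_\theta=f\circ Q_\theta$. Every element of $SO(d)$ has the form $Q_\theta$ for some such $A$, with $\theta\in[0,\pi]$ its largest rotation angle. Note that $\calP_uf_\theta=\calP_{Q_\theta u}f$. For functions of $u$ we write
\begin{align}
(U_\theta h)(u)=h(Q_\theta u),\qquad \Delta_\theta=U_\theta-I .
\end{align}
The quantity we study is
\begin{align}
\Lambda_p(\theta)=\sup\left\{\SC_p(f,f_\theta)\,:\,f\in L^1(\BB),\ \|f\|_{R^p}\le1\right\}.
\end{align}

\subsection{Results from the literature}

\paragraph{The range theorem} \cite[Chapter I, Theorems 2.4 and 2.6]{helgason}. Let $g\in C^\infty(\RR\times\Sph)$ vanish for $|t|\ge r$ and satisfy $g(-t,-u)=g(t,u)$. Suppose that for each $k\ge0$, $\int t^kg(t,u)\,dt$ is the restriction to $\Sph$ of a homogeneous polynomial of degree $k$. Then $g(t,u)=(\calP_uf)(t)$ for a smooth $f$ supported in $|x|\le r$.

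\paragraph{L\'evy multipliers} \cite[Theorem 1]{bb}. Let $V$ be a symmetric L\'evy measure, and let $\kappa$ be an even Borel function with $|\kappa|\le1$. For $1<p<\infty$, the symbol
\[
\frac{\int(\cos\langle\xi,z\rangle-1)\kappa(z)\,V(dz)}{\int(\cos\langle\xi,z\rangle-1)\,V(dz)}
\]
is an $L^p$ Fourier multiplier of norm at most $p^*-1$. In $\RR^2$, take $V$ to be $dy/y^2$ on each of the lines $\{(y,\pm y)\}$, with $\kappa=\pm1$ respectively. The bound then applies to the operator $\calM$ with symbol
\begin{align}
\label{eq:symbol}
\mathfrak m(n,m)=\frac{|n+m|-|n-m|}{|n+m|+|n-m|}.
\end{align}
This symbol equals $m/n$ when $|m|\le|n|$ and $n\neq0$.

\paragraph{Sharpness of Burkholder's inequality} \cite{burkholder}; see also \cite[Sections 1 and 2]{gms}. Let $1<p<\infty$, and let $r_1,r_2,\dots$ be independent uniform signs. For every $\gamma<p^*-1$ there are finitely many real functions $D_j=r_ja_j(r_1,\dots,r_{j-1})$ and signs $\epsilon_j$ such that
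\begin{align}
\label{eq:burkholder}
\Big\|\sum_j\epsilon_jD_j\Big\|_p>\gamma\,\Big\|\sum_jD_j\Big\|_p .
\end{align}

\paragraph{Trigonometric approximation} \cite[Chapters 4 and 7]{dl}. Let $F$ be a trigonometric polynomial on $\TT$, and let $1\le p\le\infty$. Bernstein's inequality states that $\|F'\|_p\le(\deg F)\|F\|_p$. Bohr's inequality states that $\|\calS F\|_p\le\frac{\pi}{2K}\|F\|_p$ if $F$ has no frequencies in $|n|<K$. By Jackson's theorem, a smooth function on $\TT$ or on an interval is approximated uniformly by polynomials of degree $j$ with error $O(j^{-5})$.

\paragraph{A Weber--Schafheitlin integral} \cite[Section 13.42]{watson}. For real $n\ne0$ and $|m|\le|n|$,
\begin{align}
\label{eq:weber}
\int_0^\infty\sin(mr)J_1(nr)\,\frac{dr}{r}=\frac mn .
\end{align}
The Bessel function can be written as $J_1(x)=\int k(y)\sin(xy)\,dy$, where $k(y)=y/(\pi\sqrt{1-y^2})$ for $|y|<1$ and $k(y)=0$ otherwise.

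\subsection{Unfolding the sinogram}

A \emph{polynomial} on $\TT\times\Sph$ is a finite sum $h(\phi,u)=\sum_ne^{\mi n\phi}q_n(u)$, where each $q_n$ is a polynomial in $u$. We call $h$ \emph{admissible} if $\deg q_n\le|n|$ for every $n$.

Diagonalize $A$ over $\mathbb C$; its eigenvalues are imaginary and have modulus at most $1$. Expanding each $q_n$ in the corresponding monomials gives a finite decomposition
\begin{align}
\label{eq:decomp}
h=\sum_{\xi=(n,m)\in\ZZ\times\RR}h_\xi,
\qquad h_\xi(\phi+x_1,Q_{x_2}u)=e^{\mi\langle\xi,x\rangle}h_\xi(\phi,u).
\end{align}
Terms with different $\xi$ are orthogonal, because the uniform measure is invariant. If $h$ is admissible, only terms with $|m|\le|n|$ occur.

\begin{lem}
\label{lem:unfold}
Let $1\le p\le\infty$. If $\|\Delta_\theta\calS h\|_p\le B\|h\|_p$ for all admissible $h$, then $\Lambda_p(\theta)\le B$.
\end{lem}

\begin{proof}
Given $f\in L^1(\BB)$, put $h(\phi,u)=|\sin\phi|\,(\calP_uf)(\cos\phi)$. This function is even in $\phi$, and its $n$-th Fourier coefficient is
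\begin{align}
\frac1\pi\int_{-1}^1(\calP_uf)(t)\,T_{|n|}(t)\,dt=\frac1\pi\int_\BB f(x)\,T_{|n|}(\langle x,u\rangle)\,dx .
\end{align}
This is a polynomial in $u$ of degree at most $|n|$. Hence the Fej\'er means of $h$ in $\phi$ are admissible, and their norms are at most $\|h\|_p$. For each $u$ the function $\calS h(\cdot,u)$ is continuous, so it is the pointwise limit of its Fej\'er means. Fatou's lemma gives $\|\Delta_\theta\calS h\|_p\le B\|h\|_p$. When $p=\infty$, this holds with suprema over all $u$.

For $0\le\phi\le\pi$ we have
\begin{align}
(\calV\calP_uf)(\cos\phi)=\Big(1-\frac\phi\pi\Big)\int f-(\calS h)(\phi,u),
\end{align}
and $\Delta_\theta$ annihilates the first term on the right. Therefore, for $p<\infty$,
\begin{align}
\SC_p(f,f_\theta)^p&=\int_{\Sph}\int_0^\pi|\Delta_\theta\calS h|^p\sin\phi\,d\phi\,du\le\pi\|\Delta_\theta\calS h\|_p^p,\\
\pi\|h\|_p^p&=\int_{\Sph}\int_{-1}^1|\calP_uf|^p(1-t^2)^{(p-1)/2}\,dt\,du\le\|f\|_{R^p}^p .
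\end{align}
The same comparisons hold for $p=\infty$, and the lemma follows.
\end{proof}

\section{Growth under rotations}
\label{sec:main}

\begin{thm}
\label{thm:main}
The following hold for every $d\ge2$ and every choice of $A$.
\begin{enumerate}
\item Lipschitz bound. For $1<p<\infty$ and all $\theta>0$,
\begin{align}
\label{eq:main1}
\Lambda_p(\theta)\le(p^*-1)\,\theta .
\end{align}
\item Logarithmic bound. There is a universal $C$ such that for $1\le p\le\infty$ and $0<\theta\le1$,
\begin{align}
\label{eq:main2}
\Lambda_p(\theta)\le\frac2\pi\,\theta\log(1/\theta)+C\theta .
\end{align}
\item Sharpness. For $1<p<\infty$, and with a universal $c_0>0$,
\begin{align}
\label{eq:main3}
\lim_{\theta\to0}\frac{\Lambda_p(\theta)}{\theta}=p^*-1,\qquad
\lim_{\theta\to0}\frac{\Lambda_\infty(\theta)}{\theta\log(1/\theta)}=\frac2\pi,\qquad
\liminf_{\theta\to0}\frac{\Lambda_1(\theta)}{\theta\log(1/\theta)}\ge c_0 .
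\end{align}
\end{enumerate}
\end{thm}

Some comments and a corollary precede the proof.

\begin{rmk}
For smooth $f$, the derivative of $\calV\calP_uf_\theta$ at $\theta=0$ is $-\calP_u(\langle x,Au\rangle f)$. So \eqref{eq:main1} and its sharpness amount to the sharp inequality
\begin{align}
\label{eq:moment}
\big\|\calP_u(\langle x,Au\rangle f)\big\|_{L^p(dt\,du)}\le(p^*-1)\,\|\calP_uf\|_{L^p(dt\,du)},
\qquad f\in C_c^\infty(\BB).
\end{align}
In the plane, this says that the line integrals of $f$ control its first moments along the same lines. If $f\ge0$, then \eqref{eq:moment} holds pointwise with constant $1$. The factor $p^*-1$ is thus entirely due to changes of sign.
\end{rmk}

\begin{rmk}
\label{rmk:general}
The absolute value is necessary for the full class of deformations in \cite{leeb}. Let $f\in C_c^\infty(\BB)$, and let $v$ be a smooth, compactly supported vector field with $|v|\le1$. Put $\Phi(x)=x+\varepsilon v(x)$ and $f_\Phi=(f\circ\Phi)\,|\det\nabla\Phi|$. As $\varepsilon\to0$, the ratio $\SC_p(f,f_\Phi)/\varepsilon$ tends to the $L^p$ norm of $\calP_u(f\langle v,u\rangle)$. Let $v$ approximate $\mathrm{sign}(f)e_j$. Since $\sum_j|u_j|\ge1$, for some $j$ these limits approach a value of at least $\|f\|_{M^p}/d$.
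\end{rmk}

\begin{rmk}
The two norms differ greatly on noise. Let $Z$ take independent $N(0,\sigma^2)$ values on the cubes of a grid of mesh $1/n$ that lie in $\BB$. A hyperplane meets these cubes in sections whose areas $a_j$ satisfy $a_j\le C_dn^{1-d}$ and $\sum_ja_j\le C_d$. So $(\calP_uZ)(t)$ is Gaussian with variance at most $C_d\sigma^2n^{1-d}$. For $1<p<\infty$, \eqref{eq:main1} gives
\begin{align}
\mathbb E\,\SC_p\big(f+Z,(f+Z)_\theta\big)\le(p^*-1)\,\theta\left(\|f\|_{R^p}+C_d\sqrt p\,\sigma\,n^{-(d-1)/2}\right).
\end{align}
By contrast, $\|Z\|_{M^p}\ge\frac12\|Z\|_{L^1}$ remains of order $\sigma$ as $n\to\infty$.
\end{rmk}

Theorem \ref{thm:main} also compares rotations with translations at each fixed scale. Define
\begin{align}
\Omega_p(f,\theta)=\sup_{|v|\le\theta}\SC_p\big(f,f(\cdot+v)\big).
\end{align}

\begin{cor}
\label{cor:translations}
For $1\le p\le\infty$ and $0<\theta\le1$,
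\begin{align}
\frac{\Lambda_p(\theta)}{\theta}\le\sup_{0\neq f\in L^1(\BB)}\frac{\SC_p(f,f_\theta)}{\Omega_p(f,\theta)}\le2+2(d+1)\frac{\Lambda_p(\theta)}{\theta}.
\end{align}
As $\theta\to0$, the supremum is therefore bounded if $1<p<\infty$, and has order $\log(1/\theta)$ if $p=1$ or $p=\infty$.
\end{cor}

\begin{proof}
Let $G_u=\calV\calP_uf$. Translating $f$ by $v$ shifts $G_u$ by $\langle v,u\rangle$. Hence $\Omega_p(f,\theta)\le\theta\|f\|_{R^p}$, which gives the first inequality.

For the second, let $w$ be the probability density proportional to $(\theta-|v|)_+$, so that $\|\nabla w\|_{L^1}=(d+1)/\theta$. Put $\tilde f=f*w$. Since $\int\nabla w=0$,
\begin{align}
(\calP_u\tilde f)(t)=\int\langle\nabla w(v),u\rangle\,\big[G_u(t-\langle v,u\rangle)-G_u(t)\big]\,dv .
\end{align}
Minkowski's inequality gives $\|\tilde f\|_{R^p}\le(d+1)\Omega_p(f,\theta)/\theta$, and also
\[
\SC_p(f_\theta,\tilde f_\theta)=\SC_p(f,\tilde f)\le\Omega_p(f,\theta).
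\]
As $\tilde f$ is supported in $2\BB$, rescaling gives $\SC_p(\tilde f,\tilde f_\theta)\le2\Lambda_p(\theta)\|\tilde f\|_{R^p}$. The triangle inequality completes the proof.
\end{proof}

\section{Upper bounds}
\label{sec:upper}

For admissible $h$, define $\calT h=\sum_{n\ne0}(m/n)h_{(n,m)}$, using \eqref{eq:decomp}. Comparing the two sides on each $h_\xi$ shows that
\begin{align}
\label{eq:delta}
\Delta_\theta\calS h=E_\theta\calT h,\qquad\text{where } E_\theta=\int_0^\theta U_\sigma\,d\sigma .
\end{align}
The operator $E_\theta$ has norm at most $\theta$. So \eqref{eq:main1} and \eqref{eq:main2} follow from Lemma \ref{lem:unfold} and the next two propositions.

\begin{prop}
If $1<p<\infty$ and $h$ is admissible, then $\|\calT h\|_p\le(p^*-1)\|h\|_p$.
\end{prop}

\begin{proof}
We transfer the bound for $\calM$ in the manner of \cite{deleeuw,cw}. Let $\tilde h$ be any polynomial on $\TT\times\Sph$, and let $w$ be a centered radial Gaussian density on $\RR^2$. For fixed $(\phi,u)$, put
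\[
F(x)=h(\phi+x_1,Q_{x_2}u)\,w(x)^{1/p},\qquad \tilde F(x)=\tilde h(\phi+x_1,Q_{x_2}u)\,w(x)^{1/p'} .
\]
Then $|\langle\calM F,\tilde F\rangle|\le(p^*-1)\|F\|_{L^p}\|\tilde F\|_{L^{p'}}$. Average this over $(\phi,u)$. On the right, use H\"older's inequality and the invariance of the measure. On the left, use Plancherel's theorem and the orthogonality in \eqref{eq:decomp}. The result is
\begin{align}
\Big|\sum_\xi(\mathfrak m*\tilde w)(\xi)\,\langle h_\xi,\tilde h_\xi\rangle\Big|\le(p^*-1)\|h\|_p\|\tilde h\|_{p'} .
\end{align}
Here $\tilde w$ is the radial Gaussian density proportional to the product of the Fourier transforms of $w^{1/p}$ and $w^{1/p'}$.

As the variance of $w$ tends to infinity, $\tilde w$ concentrates at the origin. Thus $(\mathfrak m*\tilde w)(\xi)\to m/n$ at every nonzero frequency $\xi=(n,m)$ of $h$. Moreover $(\mathfrak m*\tilde w)(0)=0$, because $\mathfrak m$ is odd in $m$. The left side therefore tends to $|\langle\calT h,\tilde h\rangle|$. Since polynomials are dense in $L^{p'}$, the claim follows.
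\end{proof}

\begin{prop}
If $1\le p\le\infty$, $0<\theta\le1$, and $h$ is admissible, then
\[
\|E_\theta\calT h\|_p\le\Big(\frac2\pi\theta\log(1/\theta)+C\theta\Big)\|h\|_p ,
\]
where $C$ is universal.
\end{prop}

\begin{proof}
With $k$ as in \eqref{eq:weber}, define
\[
B_r=\frac{U_r-U_{-r}}{2\mi},\qquad(\mathcal J_rh)(\phi,u)=-\mi\int k(y)\,h(\phi+ry,u)\,dy .
\]
These operators multiply $h_{(n,m)}$ by $\sin(mr)$ and $J_1(nr)$, respectively. By \eqref{eq:weber},
\begin{align}
\label{eq:rep}
E_\theta\calT h=\int_0^\infty E_\theta B_r\mathcal J_rh\,\frac{dr}r .
\end{align}

We bound the operator norms on $L^p$. First,
\[
E_\theta B_r=\frac1{2\mi}\int\big(1_{[r,r+\theta]}-1_{[-r,\theta-r]}\big)(\sigma)\,U_\sigma\,d\sigma,
\]
so $\|E_\theta B_r\|\le\min\{\theta,2r\}$. Second, $\|\mathcal J_r\|\le\|k\|_{L^1}=2/\pi$. Third, since $\int k=0$ and $h$ is periodic,
\[
\int k(y)h(\phi+ry,u)\,dy=\frac1{2\pi}\int_0^{2\pi}\!\!\int\big[k(y)-k(y-a/r)\big]h(\phi+ry,u)\,dy\,da .
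\]
The function $k$ has only inverse square root singularities, so $\|k-k(\cdot-b)\|_{L^1}\le C|b|^{1/2}$. Hence $\|\mathcal J_r\|\le Cr^{-1/2}$.

The ranges $r<\theta$, $\theta\le r\le1$ and $r>1$ in \eqref{eq:rep} now contribute at most $4\theta/\pi$, $(2/\pi)\theta\log(1/\theta)$ and $C\theta$ to the norm, respectively.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

On $\TT^2$, with coordinates $(\phi,\tau)$, let $\calT=\partial_\tau\calS$. This is again the multiplier $m/n$. For $0<\delta<1/4$ and $\ell\ge1$, let $\gamma_p(\delta,\ell)$ be the supremum of $\|\calT H\|_p/\|H\|_p$ over nonzero real trigonometric polynomials $H$ with spectrum in
\begin{align}
\Gamma(\delta,\ell)=\big\{(n,m)\in\ZZ^2\,:\,0<|n|\le\ell,\ |m|\le(1-\delta)|n|\big\}.
\end{align}
The lower bounds rest on two results.

\begin{prop}
\label{prop:transplant}
For $1\le p\le\infty$ and $0<\delta<1/4$, there is $c=c(d,p,\delta)>0$ such that
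\begin{align}
\frac{\Lambda_p(\theta)}\theta\ge(1-4\delta)\,\gamma_p(\delta,c/\theta)-\delta,\qquad0<\theta\le c .
\end{align}
\end{prop}

\begin{prop}
\label{prop:cone}
\
\begin{enumerate}
\item For $1<p<\infty$, $\ \lim_{\delta\to0}\sup_\ell\gamma_p(\delta,\ell)\ge p^*-1$.
\item $\liminf_{\ell\to\infty}\gamma_1(1/8,\ell)/\log\ell>0$.
\item For $0<\delta<1/4$, $\ \liminf_{\ell\to\infty}\gamma_\infty(\delta,\ell)/\log\ell\ge(1-3\delta)\,2/\pi$.
\end{enumerate}
\end{prop}

To obtain \eqref{eq:main3}, let $\theta\to0$ in Proposition \ref{prop:transplant}. For $p>1$, then let $\delta\to0$ and compare with \eqref{eq:main1} and \eqref{eq:main2}. For $p=1$, take $\delta=1/8$. The resulting $c_0$ is universal, because $\gamma_1$ does not depend on $d$ or $A$.

\subsection{Proof of Proposition \ref{prop:transplant}}

Since $A$ has norm $1$, we may choose coordinates in which $Q_\theta$ rotates the $(u_1,u_2)$-plane by $\theta$. Write
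\[
u_1+\mi u_2=(1-s)^{1/2}e^{\mi\tau},\qquad s=u_3^2+\dots+u_d^2 ,
\]
with $s=0$ if $d=2$. Then $Q_\theta$ fixes $s$ and adds $\theta$ to $\tau$. Under $du$, the angle $\tau$ is uniform and independent of $s$.

Let $H$ have spectrum in $\Gamma(\delta,\ell)$, and put $\gamma=\|\calT H\|_p/\|H\|_p$. Replace $H$ by $H(K\phi,K\tau)$, where the integer $K=K(d,p,\delta)$ is chosen below. This does not change $\gamma$, and it places the spectrum in $K\le|n|\le K\ell$. In this proof, $C$ depends only on $d$, $p$ and $\delta$.

\paragraph{Step 1. Construction of a sinogram.}
Fix a nonzero real $\chi\in C^\infty(\TT)$ supported in $(\pi/2-\delta,\pi/2)$. Apply Jackson's theorem to $\chi/\sin^2\phi$. This gives, for each $j\geq 1$, a real trigonometric polynomial $\chi_j$ of degree at most $\delta j/4$ with
\[
|\chi_j-\chi|\le Cj^{-5}\sin^2\phi .
\]
(For small $j$, take $\chi_j=0$.) Let $\omega$ and $b_{n,m}$ be as in Lemma \ref{lem:poly}, and define
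\begin{align}
h_1(\phi,u)=\sum_{n,m}\widehat H(n,m)\,e^{\mi n\phi}\chi_{|n|}(\phi)\,\big(u_1+\mi\,\mathrm{sign}(m)u_2\big)^{|m|}\,b_{n,m}(s).
\end{align}
This function is real. Its $(n,m)$ term has degree at most $|m|+\delta|n|/2\le(1-\delta/2)|n|$ in $u$. The frequencies of that term in $\phi$ have modulus at least $(1-\delta/4)|n|$. So $h_1$ is admissible.

The $(n,m)$ term differs from $\widehat H(n,m)e^{\mi(n\phi+m\tau)}\chi(\phi)\omega(s)$ by $\widehat H(n,m)e^{\mi(n\phi+m\tau)}$ times a function of $(\phi,s)$ bounded by $C|n|^{-5}\sin^2\phi$. Also $|\widehat H(n,m)|\le\|H\|_p$, and each $n$ occurs with at most $3|n|$ values of $m$. Summing over $|n|\ge K$ gives $h_1=\chi\omega H+E$, where
\begin{align}
\label{eq:error}
|E|+|\partial_\tau E|\le CK^{-2}\|H\|_p\sin^2\phi .
\end{align}

Now symmetrize, putting
\[
h(\phi,u)=h_1(\phi,u)+h_1(-\phi,u)+h_1(\pi-\phi,-u)+h_1(\phi-\pi,-u).
\]
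Then $h$ satisfies the hypotheses of Lemma \ref{lem:realize}. For $0<\phi<\pi/2$, the points $-\phi$, $\pi-\phi$ and $\phi-\pi$ lie outside the support of $\chi$. On that range we therefore still have $h=\chi\omega H+E$, with a new $E$ satisfying \eqref{eq:error}.

\paragraph{Step 2. Averaging over shifts.}
Let $g$ be as in Lemma \ref{lem:realize}, and let $Y(\phi,u)=\int_0^\phi h(\phi',u)\,d\phi'$. The integral $\int_0^\pi h\,d\phi$ does not depend on $u$, so $|\Delta_\theta\calV g|=|\Delta_\theta Y|$ at $t=\cos\phi$. Both $|g|$ and $|\Delta_\theta\calV g|$ are invariant under $(t,u)\mapsto(-t,-u)$. The inequality of Lemma \ref{lem:realize} thus remains true when both norms are restricted to $0<\phi<\pi/2$.

Carry out this construction for every shift $H(\phi+a,\tau)$, $a\in\TT$. Let $\|\cdot\|_*$ be the $L^p$ norm in $(a,\phi,u)\in\TT\times(0,\pi/2)\times\Sph$ for the measure $(2\pi)^{-1}da\,\sin\phi\,d\phi\,du$. Taking $L^p$ norms in $a$ gives
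\begin{align}
\label{eq:compare}
\|\Delta_\theta Y\|_*\le\Lambda_p(\theta)\,\|h/\sin\phi\|_* .
\end{align}
The purpose of the shifts is that for any $F$ on $\TT^2$ and any bounded $\kappa(\phi,s)$,
\begin{align}
\label{eq:factor}
\|\kappa(\phi,s)F(\phi+a,\tau)\|_*=\|\kappa\|_*\,\|F\|_p .
\end{align}

\paragraph{Step 3. Estimates.}
Let $\nu=\|\chi\omega\|_*>0$. On the support of $\chi$ we have $1/\sin\phi\le1+\delta$. By \eqref{eq:error} and \eqref{eq:factor},
\begin{align}
\label{eq:right}
\|h/\sin\phi\|_*\le\big((1+\delta)\nu+CK^{-2}\big)\|H\|_p .
\end{align}

Next, $\partial_\tau H=\partial_\phi\calT H$. Integrating by parts twice, and suppressing the shift $a$, we get
\[
\partial_\tau Y=\omega\chi\,\calT H-\omega\chi'\,\calS\calT H+\omega\int_0^\phi\chi''\,\calS\calT H+\int_0^\phi\partial_\tau E .
\]
By Bohr's inequality, $\|\calS\calT H\|_p\le CK^{-1}\|\calT H\|_p$. Using \eqref{eq:error}, \eqref{eq:factor} and Minkowski's inequality, we obtain
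\begin{align}
\label{eq:left}
\|\partial_\tau Y\|_*\ge(\nu-CK^{-1})\|\calT H\|_p-CK^{-2}\|H\|_p .
\end{align}

Fix $K$ so large that the terms $CK^{-1}$ and $CK^{-2}$ in \eqref{eq:right} and \eqref{eq:left} are at most $\delta\nu$. Put $c=\delta/K$. The function $Y$ is a trigonometric polynomial in $\tau$ of degree at most $K\ell$. If $\theta\le c/\ell$, then Taylor's formula and Bernstein's inequality give
\[
\|\Delta_\theta Y-\theta\,\partial_\tau Y\|_*\le\tfrac12\theta^2K\ell\,\|\partial_\tau Y\|_*\le\delta\theta\,\|\partial_\tau Y\|_* .
\]
Combining this with \eqref{eq:compare}, \eqref{eq:right} and \eqref{eq:left},
\[
\frac{\Lambda_p(\theta)}\theta\ge\frac{1-\delta}{1+2\delta}\big((1-\delta)\gamma-\delta\big)\ge(1-4\delta)\gamma-\delta .
\]
Taking $\ell=c/\theta$ and the supremum over $H$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:cone}}

\paragraph{Part 1: $1<p<\infty$.}
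We follow \cite{bourgain,gms}. Fix $\gamma<p^*-1$, and take $D_1,\dots,D_N$ and $\epsilon_j$ as in \eqref{eq:burkholder}. Realize $r_j$ as $\mathrm{sign}(\sin x_j)$ on $\TT^N$, and pass to Fej\'er means. We may then assume that each $D_j$ is a real trigonometric polynomial in $x_1,\dots,x_j$ with mean zero in $x_j$, and that \eqref{eq:burkholder} still holds.

Fix an integer $b\ge3$, and let $v_j=(b,\epsilon_j(b-1))$. For a large integer $\lambda$, substitute $x_j=\lambda^j\langle v_j,(\phi,\tau)\rangle$ into $\sum_jD_j$, and call the result $H$. Every frequency of the $j$-th term has the form $\lambda^j(kv_j+O(1/\lambda))$, with $k$ a nonzero integer. So for large $\lambda$, the spectrum of $H$ lies in $\Gamma(1/(2b),\ell)$ for some $\ell$. For the same reason,
\[
\calT H-(1-1/b)\sum_j\epsilon_jD_j\to0\quad\text{uniformly as }\lambda\to\infty .
\]

Under this substitution, the mean over $\TT^2$ of any continuous function on $\TT^N$ converges to its mean over $\TT^N$; it suffices to check this for characters. Hence $\sup_\ell\gamma_p(1/(2b),\ell)\ge(1-1/b)\gamma$. Let $b\to\infty$ and $\gamma\to p^*-1$.

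\paragraph{Part 2: $p=1$.}
Let $F\ge0$ be a Fej\'er kernel on $\TT$, with mean $1$, of such high degree that $\sqrt F$ has mean less than $1/5$. By uniform approximation, there is a trigonometric polynomial $W\ge\sqrt F$ with mean at most $1/5$. Let $L$ bound the degrees of $F$ and $W$. For an integer $\lambda\ge4L+1$, define
\[
x_j=\lambda^j\big(3\phi+(-1)^j\tau\big),\qquad P_j=\prod_{i=1}^jF(x_i),\qquad D_j=P_j-P_{j-1}=(F(x_j)-1)P_{j-1},
\]
with $P_0=1$. Let $H=\sum_{j=1}^ND_j=P_N-1$.

We have $L\sum_{i<j}\lambda^i\le\lambda^j/4$. It follows that every frequency of $D_j$ satisfies $\lambda^j\le|n|\le4L\lambda^j$ and $|m|\le5|n|/9$. So the spectrum of $H$ lies in $\Gamma(1/8,4L\lambda^N)$. It also follows that the mean of a product $\prod_iF_i(x_i)$, with factors of degree at most $L$, is the product of the means. In particular, $\|P_j\|_1=1$ and $\|H\|_1\le2$.

For $i<j$ we have $\sqrt{P_iP_j}\le P_i\prod_{i<k\le j}W(x_k)$, and the right side has mean at most $5^{i-j}$. Isolating the largest term of the sum shows that, pointwise,
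\[
\Big|\sum_{j=1}^N(-1)^jP_j\Big|\ge\sum_{j=1}^NP_j-2\sum_{1\le i<j\le N}\sqrt{P_iP_j}.
\]
The left side therefore has mean at least $N/2$. Since
\[
\sum_{j=1}^N(-1)^jD_j=2\sum_{j=1}^N(-1)^jP_j+1-(-1)^NP_N,
\]
we obtain $\|\sum_j(-1)^jD_j\|_1\ge N-2$.

The operator $X_j=\partial_\tau-\frac13(-1)^j\partial_\phi$ annihilates $x_j$. Hence
\[
\calT D_j-\tfrac13(-1)^jD_j=\calS X_jD_j=\calS\big[(F(x_j)-1)\,X_jP_{j-1}\big].
\]
By Bernstein's inequality, the bracket has $L^1$ norm at most $C\lambda^{j-1}$, where $C$ depends only on $F$ and $L$. Its frequencies satisfy $|n|\ge\lambda^j$. By Bohr's inequality, the whole expression has $L^1$ norm at most $C/\lambda$.

Fix $\lambda$, independently of $N$, so that $C/\lambda\le1/6$. Then $\|\calT H\|_1\ge(N-2)/3-N/6$. Thus $\gamma_1(1/8,4L\lambda^N)\ge(N-4)/12$ for all $N$, which proves the claim.

\paragraph{Part 3: $p=\infty$.}
Let $\rho$, $\mathcal U$ and $\mu$ be as in Lemma \ref{lem:potential}, and put $\beta(x)=\int\rho(y)\sin(xy)\,dy$. Choose $\psi\in C_c^\infty((1,2))$ with $\psi\ge0$ and $\int\psi(\lambda)\,d\lambda/\lambda=1$. For $x=(\phi,\tau)\in\RR^2$, define
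\[
\Psi(x)=\int\psi(\lambda)\sin(\lambda\phi)\,\beta(\lambda\tau)\,\frac{d\lambda}\lambda .
\]
The Fourier transform of $\Psi$ is smooth and supported where $1\le|n|\le2$ and $|m|\le(1-\delta)|n|$. So $\Psi$ and $\calT\Psi$ are Schwartz functions, where $\calT$ is the multiplier $m/n$ on $\RR^2$. Moreover, $\Psi(0)=0$ and $(\calT\Psi)(0)=-\beta'(0)=-\mu$.

For $\tau\ne0$, since $\rho$ is odd,
\begin{align}
\label{eq:homog}
\int_0^\infty\Psi(rx)\,\frac{dr}r=\int_0^\infty\sin(\lambda\phi)\beta(\lambda\tau)\,\frac{d\lambda}\lambda
=\frac12\int\rho(y)\log\left|\frac{\phi+y\tau}{\phi-y\tau}\right|dy=\mathcal U(\phi/\tau).
\end{align}
The middle equality follows by letting $\varepsilon\to0$ in
\[
\int_0^\infty e^{-\varepsilon\lambda}\sin(\lambda a)\sin(\lambda b)\,\frac{d\lambda}\lambda=\frac14\log\frac{\varepsilon^2+(a+b)^2}{\varepsilon^2+(a-b)^2}.
\]
For $\tau=0$, the left side of \eqref{eq:homog} vanishes. So it is bounded by $1$ in absolute value for all $x$.

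Fix $0<\kappa<1$, and define
\[
w(r)=\big(\min\{1,\ \kappa\log r,\ \kappa\log(\ell/(2r))\}\big)_+,\qquad
H_0(x)=\int_0^\infty w(r)\Psi(rx)\,\frac{dr}r .
\]
Let $H(x)=\sum_{z\in\ZZ^2}H_0(x+2\pi z)$. By Poisson summation, $H$ is a real trigonometric polynomial with spectrum in $\Gamma(\delta,\ell)$, and $\calT H$ is the periodization of $\calT H_0$.

Below, $C$ depends only on $\Psi$. The function $w$ is $\kappa$-Lipschitz in $\log r$. Replacing $w(r)$ by $w(1/|x|)$ and using \eqref{eq:homog} gives, for $x\neq0$,
\[
|H_0(x)|\le1+\kappa\int_0^\infty\big|\log(r|x|)\big|\,|\Psi(rx)|\,\frac{dr}r\le1+C\kappa .
\]
For $x\in[-\pi,\pi]^2$, the terms with $z\ne0$ contribute to each of $H$ and $\calT H$ at most
\[
C\sum_{z\ne0}\int_1^\infty\frac{\kappa\log r}{(r|z|)^{3}}\,\frac{dr}r\le C\kappa .
\]
Consequently $\|H\|_\infty\le1+C\kappa$, while
\[
|(\calT H)(0)|\ge\mu\int_0^\infty w(r)\,\frac{dr}r-C\kappa\ge\mu\big(\log(\ell/2)-2/\kappa\big)-C\kappa .
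\]
Divide by $\log\ell$, let $\ell\to\infty$, and then let $\kappa\to0$. Since $\mu\ge(1-3\delta)2/\pi$, the claim follows. \qed

\section{Additional proof details}
\label{sec:details}

\begin{lem}
\label{lem:realize}
Let $h$ be real and admissible, with $h(-\phi,u)=h(\phi,u)=h(\pi-\phi,-u)$ and $h=O(\sin^2\phi)$. Define $g(\cos\phi,u)=h(\phi,u)/\sin\phi$ for $0<\phi<\pi$, and $g(t,u)=0$ for $|t|\ge1$. Then for $1\le p\le\infty$,
\[
\|\Delta_\theta\calV g\|_{L^p(dt\,du)}\le\Lambda_p(\theta)\,\|g\|_{L^p(dt\,du)} .
\]
\end{lem}

\begin{proof}
The function $g$ is continuous and satisfies $g(-t,-u)=g(t,u)$. The functions $g(t,\cdot)$ lie in a fixed finite-dimensional space of polynomials. Since $\int g\,T_k\,dt=\int_0^\pi h\cos k\phi\,d\phi$, admissibility shows that $\int t^kg\,dt$ has degree at most $k$ in $u$.

Let $g_\varepsilon$ be the convolution in $t$ of $g(t/(1-2\varepsilon),u)$ with an even mollifier supported in $[-\varepsilon,\varepsilon]$. Then $g_\varepsilon$ is smooth, has the same symmetry, and vanishes for $|t|\ge1-\varepsilon$. Its $k$-th moment is a combination of the moments of $g$ of order at most $k$, so it has degree at most $k$. By symmetry, it has the parity of $k$. It therefore agrees on the sphere with a homogeneous polynomial of degree $k$.

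By the range theorem, $g_\varepsilon(t,u)=(\calP_uf)(t)$ for a real $f\in C_c^\infty(\BB)$. So the claimed inequality holds for $g_\varepsilon$, and $g_\varepsilon\to g$ uniformly.
\end{proof}

\begin{lem}
\label{lem:poly}
Let $0<\delta<1/4$. There are $C=C(\delta)$ and a smooth $\omega:[0,1]\to[0,1]$ with $\omega(0)=1$ that have the following property. For integers $n\neq0$ and $|m|\le|n|$, there is a real polynomial $b_{n,m}$ of degree at most $\delta|n|/4$, depending only on $|n|$ and $|m|$, such that
\[
\big|(1-s)^{|m|/2}\,b_{n,m}(s)-\omega(s)\big|\le C|n|^{-5},\qquad0\le s\le1 .
\]
\end{lem}

\begin{proof}
Define $s_0$ by $(2s_0)^{\delta/8}=1/2$, and choose $\omega$ to vanish for $s\ge s_0$. Let $j_0=\lfloor\delta|n|/8\rfloor$. Write $(1-s)^{-|m|/2}=\sum_jc_js^j$, where $c_j\ge0$, and put $b(s)=\sum_{j\le j_0}c_js^j$. Then $0\le(1-s)^{|m|/2}b(s)\le1$ on $[0,1]$. For $s\le s_0$,
\[
1-(1-s)^{|m|/2}b(s)\le\sum_{j>j_0}c_js_0^j\le(2s_0)^{j_0+1}\,2^{|m|/2}\le2^{-|n|/2}.
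\]
By Jackson's theorem, some polynomial $\tilde\omega$ of degree at most $j_0$ satisfies $|\tilde\omega-\omega|\le C|n|^{-5}$. Take $b_{n,m}=b\,\tilde\omega$.
\end{proof}

\begin{lem}
\label{lem:potential}
Let $0<\delta<1/4$. There is a smooth, odd, real function $\rho$ supported in $[-1+\delta,1-\delta]$ such that $\mathcal U(x)=-\int\rho(y)\log|x-y|\,dy$ satisfies $|\mathcal U|\le1$ on $\RR$, and
\[
\mu=\int y\rho(y)\,dy\ge(1-3\delta)\,2/\pi .
\]
\end{lem}

\begin{proof}
Let $\sum_{k\text{ odd}}a_k\cos k\alpha$ be a Fej\'er mean of $\mathrm{sign}(\cos\alpha)$, of high enough order that $a_1\ge(1-\delta)4/\pi$. This mean is bounded by $1$. On $(-1,1)$, put
\[
\rho_0(y)=\sum_k\frac{ka_kT_k(y)}{\pi\sqrt{1-y^2}} .
\]
Then $\rho_0$ is odd, and $\int y\rho_0(y)\,dy=a_1/2$.

Every real $x$ equals $(\zeta+1/\zeta)/2$ for some $0<|\zeta|\le1$, and
\[
\log|x-\cos\alpha|=-\log|2\zeta|-2\sum_{k\ge1}\frac{\mathrm{Re}(\zeta^k)\cos k\alpha}k .
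\]
So the potential of $\rho_0$ at $x$ is $\mathrm{Re}\sum_ka_k\zeta^k$. By the maximum principle, it is bounded by $1$.

Now dilate the measure $\rho_0\,dy$ by the factor $1-2\delta$, and convolve it with an even mollifier supported in $[-\delta,\delta]$. Since $\int\rho_0=0$, these operations dilate and average the potential, and they multiply the first moment by $1-2\delta$. The resulting $\rho$ has the stated properties.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under rotations, sliced Cram\'er metrics retain the benefit of cancellation in the projections. The price is exactly Burkholder's constant when $1<p<\infty$, and a logarithm when $p=1$ or $p=\infty$.

Two constants are not determined here. For $p=1$ we have found the order of $\Lambda_1(\theta)$ and the upper bound $2/\pi$ on its leading coefficient, but not the coefficient itself. For $1<p<\infty$, the bound \eqref{eq:main1} is optimal as $\theta\to0$, and we do not know the value of $\Lambda_p(\theta)$ at a fixed angle. It would also be interesting to find the best constant in \eqref{eq:moment} when the ball is replaced by another convex body.

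\end{document}
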